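# An uncertain vaccination date can multiply infections under rational social distancing: sharp bounds for heterogeneous populations

Claude

*Autonomous unpublished manuscript*

## Abstract

People who expect a vaccine have more to gain from avoiding infection, and numerical studies of identical individuals find that an earlier vaccine makes an epidemic smaller. Here, we determine how badly this can fail in a population of $J$ groups. We study the SIR social distancing game with a common pool of infectious individuals, quadratic distancing costs, no economic discounting and a perfect, free vaccine. Let $a$ be the fraction infected in a Nash equilibrium without any vaccine. If the vaccination date is known, at most $60J^2a$ is infected in equilibrium. If it is uncertain, no bound proportional to $a$ exists, even for two groups and an exponential waiting time. The best possible bound on the expected fraction infected is the positive root $A^*$ of $1-A^*=(1-a)e^{-A^*/(1-a)}$, so the prospect of a vaccine can turn 1% into 14%, or 20% into 64%. At any fixed basic reproduction number $R_0>1$ and for small $a$, the worst case is within absolute constant factors of $\sqrt{(R_0-1)a/\ln(1/a)}$. The extremal examples use very high infection costs and a tuned mean waiting time.

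## Introduction

How much effort people put into avoiding infection depends on how long they think the effort must last. Equilibrium social distancing before a known vaccination date has been studied in [1–3], and a variant of the game without a vaccine has been solved analytically [4]. Other models let the vaccine arrive at a constant rate [5, 6] or on one of finitely many dates [7].

Schnyder, Molina, Yamamoto and Turner [8] formulated the game for a general distribution of the vaccination time. For identical individuals, they found numerically that an earlier expected vaccine strengthens distancing and leaves more people uninfected. Phelan and Toda [6] likewise computed a death toll that rises with the expected waiting time. Ref. [8] names several types of individuals as an extension of its approach. The weakest conclusion one might hope to retain is that expecting a vaccine is never much worse than having none.

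Here, we show that this conclusion survives for a known date, up to a factor depending only on the number of groups (Theorem 1). For an uncertain date it fails as badly as it can. In a two-group population, an exponentially distributed vaccination time can cancel almost the whole reduction in infections that distancing would have achieved. We find the exact worst case over all populations (Theorem 2), and its order of magnitude for small epidemics at each fixed $R_0>1$ (Theorem 3). The bounds and examples concern every equilibrium in which members of a group behave alike, and we prove that such equilibria exist.

Several ingredients are known. Kremer [9] showed that highly exposed people can be rationally fatalistic, and Auld [10] that expectations about future risk change present behaviour. The number of infections needed for herd immunity depends on who is infected [11]. Imperfect prophylaxis can lower welfare by encouraging exposure [12], whereas our vaccine is perfect and does its harm before it arrives. The upper bound in Theorem 2 uses the standard convexity argument for final sizes [13]. To our knowledge, the example attaining it and Theorems 1 and 3 are new.

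Below, we set up the game and derive what an equilibrium without a vaccine implies about all other courses of the epidemic. We then treat known and uncertain vaccination times in turn. The existence proof and the estimates for the example are in the Supporting Information (SI).

## Methods

### Epidemic dynamics

We use an SIR model [14] with groups $j=1,\dots,J$ and unit recovery rate. Until the vaccine arrives,

$$\dot s_j=-k_js_ji,\qquad \dot i=i\Big(\sum_jk_js_j-1\Big),\qquad \dot r=i. \tag{1}$$

Initially $s_j=n_j>0$, $i=i_0>0$ and $r=0$, with $i_0+\sum_jn_j=1$. The behaviour of group $j$ is $k_j=\kappa_j(1-u_j)$, where $\kappa_j>0$ is its default level and $u_j(t)\in[0,1]$ its distancing. The basic reproduction number is $R_0=\sum_j\kappa_jn_j$.

At a time $t_v\in(0,\infty]$ all remaining susceptibles become immune. Let $S(t)=\Pr(t_v>t)$ and $T=\sup\{t:S(t)>0\}$. A *known date* means $t_v=T$, and *no vaccine* means $t_v=\infty$. We solve (1) on $[0,T)$ and interpret values at $T$ as limits. The *attack rate* is the expectation

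$$A=\Big\langle 1-\sum_js_j(t_v)\Big\rangle .$$

We often use $r$ as the clock. A prime denotes $d/dr$, and $|E|=\int_Ei\,dt$ is the *exposure* of a set of times $E$. The total exposure is $\rho=r(T)\le1$. From any state, the remaining exposure $x=\rho-r$ satisfies

$$x\le i+\sum_js_j(1-e^{-\kappa_jx}), \tag{2}$$

because $s_j(T)\ge s_je^{-\kappa_jx}$. We combine this with two elementary inequalities. For $x\in[0,1]$ and weights $w_j\ge0$ with $\sum_jw_j\le1$,

$$\sum_jw_j(1-e^{-\kappa_jx})\le1-e^{-x\sum_j\kappa_jw_j},\qquad x-1+e^{-x}\ge\frac{x^2}{3}. \tag{3}$$

### Individual decision-making and Nash equilibrium

Each group has the utility of [8] without economic discounting. An infection costs $\alpha_j>0$ in total, including any part of the illness after $t_v$. A susceptible individual pays $\beta_j(k_j-\kappa_j)^2$ per unit time, with $\beta_j>0$. Define

$$c_j=\beta_j\kappa_j^2/\alpha_j,\qquad \theta_j=2c_j/\kappa_j .$$

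In units of $\alpha_j$, a susceptible who chooses a measurable $u(t)\in[0,1]$ has expected loss

$$L_j(u)=\int_0^TS\,\psi\,\big[\kappa_j(1-u)i+c_ju^2\big]\,dt,\qquad \psi(t)=e^{-\int_0^t\kappa_j(1-u)i}. \tag{4}$$

Following [8, 15], an *equilibrium* is a profile $(u_j)$ in which each $u_j$ minimises $L_j$, given the prevalence $i$ that the profile generates. Its *burden* is $B=i_0+\sum_jn_jL_j(u_j)\ge A$. If all $\alpha_j$ equal $\alpha$, then $\alpha B$ is the total loss of utility.

Let $1-d_j(t)$ be the least remaining loss of someone who is still susceptible at time $t$, given $t_v>t$. A small $d_j$ expresses fatalism: being susceptible is hardly better than being infected.

**Lemma 1.** *An equilibrium exists for every population and every distribution of $t_v$. In every equilibrium, almost everywhere on $[0,T)$,*

$$u_j=\min(1,d_ji/\theta_j),\qquad e^{-\kappa_j(\rho-r)}\le d_j\le1. \tag{5}$$

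*If $S(t)=e^{-ht}$ on $[0,T)$ with $h\ge0$, then*

$$\dot d_j=c_ju_j(2-u_j)-h(1-d_j). \tag{6}$$

These are the optimality conditions of [8], with $k_j\ge0$ imposed. The proof is in SI, section A. For a known date or no vaccine we have $h=0$. Then $d_j$ is strictly increasing, and

$$(\ln d_j)'=\kappa_j(1-u_j/2)\ge\kappa_j/2\qquad\text{whenever }d_ji\le\theta_j. \tag{7}$$

If $T=\infty$, then $i\to0$ and hence $u_j\to0$. The epidemic therefore ends with herd immunity,

$$\sum_j\kappa_js_j(\infty)\le1, \tag{8}$$

since otherwise $i$ would eventually grow.

### The epidemic without a vaccine as a reference

Fix a no-vaccine equilibrium with attack rate $a$ and final susceptible fractions $\sigma_j$. Its total exposure is $a$, so

$$\sigma_j\le n_j\le\sigma_je^{\kappa_ja}. \tag{9}$$

Define

$$\Delta_0=1-\sum_j\kappa_j\sigma_j\ge0,\qquad \Delta(P)=\Delta_0+\sum_j\kappa_j\sigma_j\min(1,P/\theta_j).$$

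The function $\Delta$ is concave, nondecreasing, positive for $P>0$, and equal to 1 for large $P$. Also define

$$f_j(s)=\int_{\sigma_j}^{\max(s,\sigma_j)}\Big(1-\frac{\sigma_j}{z}\Big)dz,\qquad F_j=f_j(n_j),\qquad F=i_0+\sum_jF_j,\qquad \Theta_j=\theta_je^{\kappa_ja}.$$

Since $F_j\le n_j-\sigma_j$, we have $F\le a$.

Along any solution of (1) for the same population, put

$$\phi_j=k_j(s_j-\sigma_j)_+=-\big(f_j(s_j)\big)',\qquad g_j=\kappa_j\sigma_j-k_j\min(s_j,\sigma_j)\ge0 .$$

Then

$$i'=\sum_j(\phi_j-g_j)-\Delta_0 . \tag{10}$$

Thus $i+\sum_jf_j(s_j)$ is a reserve that starts at $F$ and is spent at rate $\Delta_0+\sum_jg_j$. In particular,

$$i\le F\le a,\qquad A\le\rho+a,\qquad \int_0^\rho\Big(\Delta_0+\sum_jg_j\Big)dr\le a. \tag{11}$$

**Lemma 2.** *For every $P>0$,*

$$\sum_{j:\,\Theta_j\le P}F_j\le a\,\Delta(P),\qquad\text{and}\qquad\int_0^F\frac{dp}{\Delta(p)}\le2a .$$

*Proof.* In the reference equilibrium $g_j=\kappa_j\sigma_ju_j$, so (5) and (10) give

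$$i'\ge\sum_j\phi_j-\Delta(i). \tag{12}$$

Moreover $\int\phi_j\,dr=F_j$. When $i\ge\Theta_j$ we have $u_j=1$ by (5), so $\phi_j=0$. Integrate (12) over $\{i<P\}$. The integral of $i'$ over this set is $-\min(i_0,P)\le0$, which proves the first claim.

Let $\hat P$ be the peak of the reference epidemic. Integrating (12) over the whole course gives $F\le a\Delta(\hat P)$. Integrating $-i'/\Delta(i)\le1$ from the peak onwards gives $\int_0^{\hat P}dp/\Delta\le a$. Hence $\int_0^Fdp/\Delta\le a+F/\Delta(\hat P)\le2a$. ∎

**Lemma 3.** *Consider an equilibrium for any distribution of $t_v$, and let $0<\zeta\le1/3$. For each $j$ there is a set $E_j$ with $|E_j|\le2a+3\zeta\rho$, outside which*

$$g_j\ge\zeta\,\kappa_j\sigma_j\min(1,i/\theta_j).$$

*Proof.* If $\kappa_j\rho\le1$, then $d_j\ge1/e>\zeta$. Since $g_j\ge\kappa_j\sigma_ju_j$, we may take $E_j$ empty.

Otherwise let $E_j=\{u_j\le\frac12,\ s_j>(1-\zeta)\sigma_j\}$. Outside this set $g_j\ge\zeta\kappa_j\sigma_j$. On it $(\ln s_j)'\le-\kappa_j/2$, so (9) gives

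$$|E_j|\le\frac2{\kappa_j}\Big(\kappa_ja+\ln\frac1{1-\zeta}\Big)\le2a+3\zeta\rho .\qquad∎$$

**Lemma 4.** *At any point of any solution of (1), the remaining exposure satisfies*

$$x\le a+\sqrt{3\Big(i+\sum_jf_j(s_j)\Big)}.$$

*Proof.* We may assume $z=x-a>0$. Write $\max(s_j,\sigma_j)=\sigma_je^{l_j}$, where $0\le l_j\le\kappa_ja$ by (9). The function $l-e^{l-\kappa_jx}$ increases for $l\le\kappa_jx$, so

$$s_j(1-e^{-\kappa_jx})\le f_j(s_j)+\sigma_j\big(1+l_j-e^{l_j-\kappa_jx}\big)\le f_j(s_j)+\sigma_j\big(\kappa_ja+1-e^{-\kappa_jz}\big).$$

Insert this in (2), and use (3) with $\sum_j\kappa_j\sigma_j\le1$. We obtain $z^2/3\le z-1+e^{-z}\le i+\sum_jf_j(s_j)$. ∎

## Results

### Attack rate for known vaccination time

**Theorem 1.** *Suppose a population of $J$ groups has a no-vaccine equilibrium with attack rate $a$. Then every equilibrium for every known vaccination date has $A\le60J^2a$.*

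*Proof.* We first show that $i$ has a single peak. (For myopic individuals, results of this kind appear in [16].) Otherwise there would be times $t_1<t_2$ with $i(t_1)=i(t_2)$ and $\dot i(t_1)\le0\le\dot i(t_2)$. The sum

$$\sum_j\kappa_js_j(1-d_ji/\theta_j)_+$$

would then be at most 1 at $t_1$ and at least 1 at $t_2$. But $s_j$ is nonincreasing and $d_j$ strictly increasing, so every term that is nonzero at $t_2$ was strictly larger at $t_1$. This is a contradiction. By (11) and Lemma 2, it follows that

$$\int_0^\rho\frac{(-i')_+}{\Delta(i)}\,dr\le2a. \tag{13}$$

Set $\zeta=1/(6J)$. We claim that for each $j$, outside a set of exposure at most $11a+3\zeta\rho$,

$$\phi_j-g_j\le\phi_j\mathbf 1_{\{i>\Theta_j\}}-\zeta\kappa_j\sigma_j\min(1,i/\theta_j). \tag{14}$$

Discard the set $E_j$ of Lemma 3. Then (14) holds if $i>\Theta_j$ or $\phi_j=0$. At the remaining times $i\le\Theta_j$, $s_j>\sigma_j$ and $u_j<1$. There are three cases.

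1. Suppose $u_j\le\frac12$. Then $(\ln s_j)'\le-\kappa_j/2$, so by (9) these times have exposure at most $2a$. Discard them.
2. Suppose $u_j>\frac12$ and $\kappa_ja\le\ln\frac43$. Then $s_j\le\frac43\sigma_j$, so $\phi_j-g_j=k_js_j-\kappa_j\sigma_j\le-\kappa_j\sigma_j/3$. Hence (14) holds.
3. Suppose $u_j>\frac12$ and $\kappa_ja>\ln\frac43$. Then $d_j=u_j\theta_j/i>\frac12e^{-\kappa_ja}$. Since $d_j$ is increasing and at most 1, (7) bounds the exposure of these times by $(2/\kappa_j)(\kappa_ja+\ln2)\le7a$. Discard them.

This proves the claim. The discarded sets of all groups have total exposure at most $11Ja+\rho/2$. At all other times, summing (14) and dividing (10) by $\Delta(i)$ gives

$$\zeta\le\sum_j\frac{\phi_j}{\Delta(\Theta_j)}+\frac{(-i')_+}{\Delta(i)} .$$

By Lemma 2, $\int\phi_j\,dr\le F_j\le a\Delta(\Theta_j)$. Integrating and using (13), we find

$$\zeta\,(\rho/2-11Ja)\le(J+2)a .$$

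Therefore $A\le\rho+a\le(12J^2+46J+1)a\le60J^2a$. ∎

### A two-group population under vaccination uncertainty

Our example consists of a highly exposed group 1, and a group 2 that by itself sits exactly at the epidemic threshold. Choose $m,\varepsilon,\gamma\in(0,1)$ and $\kappa>0$, and define

$$X=\min(1,2\sqrt m),\quad M=\frac2\varepsilon e^{\kappa\varepsilon X},\quad H=\frac M\gamma,\quad \eta=\gamma+\frac{2X}{1-m},\quad s^*=\frac{2\eta}{\kappa\varepsilon}.$$

The population is given in Table 1, where $\theta>0$ is chosen last.

| Parameter | Group 1 | Group 2 |
|---|---|---|
| Initial susceptibles $n_j$ | $m$ | $1-m-\theta$ |
| Default behaviour $\kappa_j$ | $\kappa$ | $1/n_2$ |
| Response threshold $\theta_j$ | $\theta$ | $H\theta$ |

**Table 1. The two-group population.** The initial prevalence is $i_0=\theta$. Only the ratios $\beta_j/\alpha_j=\theta_j/(2\kappa_j)$ are prescribed, so the groups may share the same infection cost.

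**Proposition.** *Suppose $s^*<m$. The following hold for all sufficiently small $\theta$.*

*(a) Every equilibrium with no vaccine, or with any known date, has*

$$A\le B\le m+\frac4\kappa\ln(2H^2)+\frac2H. \tag{15}$$

*(b) Let $t_v$ be exponentially distributed with rate $h=(1-\varepsilon)c_1$. For every equilibrium there is an $r^*\ge0$ such that*

$$r^*-n_2(1-e^{-r^*/n_2})\ge m-s^*-\gamma X-M\theta,\qquad A\ge r^*-\frac8{\kappa\varepsilon}\ln\frac{4e}\varepsilon. \tag{16}$$

The proof is in SI, section B. The mechanism is as follows. Without a vaccine, group 1 is fatalistic and is infected quickly, at a prevalence high enough for group 2 to isolate. A steady chance of vaccination gives group 1 a reason to slow its own epidemic, but not enough to outlast the wait. Prevalence then stays so low that group 2 hardly distances, and each infection in group 1 starts a chain of infections in group 2.

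### The exact worst case for vaccination time distributions

For $a\in(0,1)$, the function $1-x-(1-a)e^{-x/(1-a)}$ decreases strictly on $[0,1]$ from $a$ to a negative value. Let $A^*(a)$ be its root. It is continuous and increasing in $a$, and $A^*(a)\sim\sqrt{2a}$ as $a\to0$. For example, $A^*(0.01)\approx0.144$ and $A^*(0.2)\approx0.641$.

**Theorem 2.** *Let $a\in(0,1)$.*

*(i) If a population has a no-vaccine equilibrium with attack rate at most $a$, then $A\le A^*(a)$ for every behaviour and every distribution of $t_v$.*

*(ii) For every $\delta>0$ there are a two-group population and an exponential distribution of $t_v$ with the following properties. Every equilibrium with no vaccine, or with any known date, has $A\le B\le a$. Every equilibrium for the exponential distribution has $B\ge A\ge A^*(a)-\delta$.*

*Proof.* (i) By monotonicity of $A^*$ we may assume that the reference attack rate equals $a$. At any time let $x=1-\sum_js_j\ge r$. Then $s_j\ge\sigma_je^{-\kappa_jx}$. Since $\sum_j\sigma_j=1-a$ and $\sum_j\kappa_j\sigma_j\le1$, Jensen's inequality gives $1-x\ge(1-a)e^{-x/(1-a)}$. Hence $x\le A^*(a)$.

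(ii) Fix $m<a$ with $A^*(m)>A^*(a)-\delta$. Take $\varepsilon=\gamma=\kappa^{-1/2}$ and let $\kappa\to\infty$. For each $\kappa$, choose $\theta$ small enough for the Proposition and such that $M\theta\le1/\kappa$.

Then $H\to\infty$ and $\ln H=O(\sqrt\kappa)$, so the bound (15) tends to $m<a$. In (16), the terms $s^*$, $\gamma X$, $M\theta$ and $(\kappa\varepsilon)^{-1}\ln(4e/\varepsilon)$ all tend to zero. The increasing function $x-(1-m)(1-e^{-x/(1-m)})$ equals $m$ at $x=A^*(m)$. The lower bound on $A$ therefore tends to $A^*(m)$, and any sufficiently large $\kappa$ works. ∎

Part (i) also covers an epidemic with neither distancing nor a vaccine. In the example, rational individuals awaiting a perfect vaccine thus avert at most $\delta$ of the attack rate of that uncontrolled epidemic.

### The worst case at fixed reproduction number

The construction in Theorem 2 lets $R_0$ grow. For small epidemics, fixing $R_0$ reduces the worst case only by a factor of order $\sqrt{\ln(1/a)}$.

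**Theorem 3.** *For every $R_0>1$ there is an $a_0>0$ such that the following hold for $0<a<a_0$, with*

$$Y=\sqrt{\frac{(R_0-1)\,a}{\ln(1/a)}} .$$

*(i) Suppose a population with reproduction number $R_0$, and any number of groups, has a no-vaccine equilibrium with attack rate at most $a$. Then every equilibrium for every distribution of $t_v$ has $A\le7Y$.*

*(ii) There are a two-group population with reproduction number $R_0$ and an exponential distribution of $t_v$ with the following properties. Every equilibrium with no vaccine, or with any known date, has $A\le B\le a$. Every equilibrium for the exponential distribution has $A\ge Y/20$.*

*Proof.* All limits are as $a\to0$, with errors depending only on $a$ and $R_0$.

(i) Since $Y$ increases with $a$, we may assume that the reference attack rate equals $a$. By (11) we may also assume $\rho\ge Y$. Then (11) gives $\Delta_0\le a/Y<a^{1/3}$, so there is a $P>0$ with $\Delta(P)=a^{1/3}$.

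Let $U=\{i\ge P\}$. Apply Lemma 3 with $\zeta=1/12$ and integrate each $g_j$ over $U\setminus E_j$. By (11),

$$a\ge\tfrac1{12}\,\Delta(P)\,\big(|U|-2a-\rho/4\big).$$

Thus $|U|\le\rho/4+2a+12a^{2/3}$. Since $a^{2/3}=o(Y)$, we have $|U|+2a\le\rho/2$ for small $a$.

Consider the first moment at which the complement of $U$ has accumulated exposure $2a$. At that moment $i\le P$, and the remaining exposure is at least $\rho/2$. We bound the reserve $i+\sum_jf_j(s_j)$ there.

- Since $i\le\min(P,F)$, Lemma 2 gives $i\le\Delta(P)\int_0^Fdp/\Delta\le2a^{4/3}$.
- A group with $\theta_j\ge2P$ has $u_j\le\frac12$ outside $U$. Hence $s_j\le n_je^{-\kappa_ja}\le\sigma_j$, and it contributes nothing.
- A group with $\theta_j<2P$ and $\kappa_ja\le\frac14\ln(1/a)$ has $\Theta_j\le2a^{-1/4}P$. By Lemma 2 and concavity, these groups together contribute at most $a\Delta(2a^{-1/4}P)\le2a^{13/12}$.
- The groups with $\kappa_ja>\frac14\ln(1/a)$ together contribute at most
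$$\frac{4a}{\ln(1/a)}\sum_j\kappa_j(n_j-\sigma_j)=\frac{4a\,(R_0-1+\Delta_0)}{\ln(1/a)} .$$

The total is at most $(4+o(1))Y^2$. Lemma 4 now gives $\rho/2\le(\sqrt{12}+o(1))Y$. As $2\sqrt{12}<7$, we obtain $A\le\rho+a\le7Y$ for small $a$.

(ii) Set $m=Y^2/300$ and $\ell=\ln(1/m)=(1+o(1))\ln(1/a)$, and choose

$$\kappa=\frac{R_0-1}m,\qquad \varepsilon=\frac{16\,\ell\sqrt m}{R_0-1},\qquad \gamma=\frac{\sqrt m}8 .$$

The reproduction number is $\kappa m+1=R_0$. For small $a$ we have $\varepsilon<1$ and

$$X=2\sqrt m,\qquad \kappa\varepsilon X=32\ell,\qquad H=\frac{R_0-1}{\ell\,m^{33}},\qquad \gamma X=\frac m4,\qquad s^*=O(m/\ell).$$

Take $\theta$ small enough for the Proposition and such that $M\theta\le m^2$. Then (15) gives

$$B\le(264+o(1))\,\frac{m\ell}{R_0-1}=(0.88+o(1))\,a .$$

The left side of the first inequality in (16) is at most $r^{*2}/(2n_2)$, so $r^*\ge(\sqrt{3/2}-o(1))\sqrt m$. The term subtracted in the second inequality is $(\frac14+o(1))\sqrt m$. Hence $A\ge0.9\sqrt m\ge Y/20$ for small $a$. ∎

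## Conclusion and discussion

We have determined how far the benefit of an anticipated vaccine, observed in [8] for identical individuals, can be reversed in a heterogeneous population. With a known date, the attack rate exceeds its no-vaccine value by at most a factor depending on the number of groups. With two groups and a constant arrival rate, the factor is unbounded at every $R_0>1$. When the groups share the same infection cost, the same examples give an unbounded factor for the total loss of utility.

These results do not contradict the single-group calculations of [8]. They also add a reason for its recommendation to communicate vaccination schedules. If a random date is announced at the outset, Theorem 1 applies to each possible date and so to the average. In our examples, such an announcement brings the attack rate back to at most $a$.

The examples are worst cases and are not calibrated to a disease. They use very large ratios $\alpha_j/\beta_j$ and a second group at its epidemic threshold. The mean waiting time is just above $1/c_1$, the duration of isolation that costs group 1 as much as an infection. We do not claim that a known date is always harmless, or that the factor $J^2$ and the numerical constants are optimal. We also leave open whether the peaked Erlang distributions studied in [8] allow an unbounded factor for two groups.

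## Supporting Information

### A. Proof of Lemma 1

*Best response.* Fix a prevalence $i$ generated by (1), so that $\int i\,dt\le1$, and drop the group index. Consider

$$-\dot W=\min_{u\in[0,1]}\big\{Scu^2+\kappa(1-u)\,i\,(S-W)\big\},\qquad W(T)=0. \tag{S1}$$

The right side is Lipschitz in $W$ with the integrable constant $\kappa i$, and lies in $[0,\kappa i]$ at $W=0$. So (S1) has a unique absolutely continuous solution, also when $T=\infty$.

For any control, the integrand of (4) plus $\frac d{dt}(\psi W)$ equals $\psi$ times the excess of the expression in braces over its minimum. Hence $W(t)/S(t)$ is the least remaining loss $1-d(t)$. A control is optimal exactly when it attains the minimum almost everywhere, which gives $u=\min(1,di/\theta)$ once we know $d>0$.

Losses are nonnegative, and the control $u=0$ loses at most $1-e^{-\kappa(\rho-r)}$. This gives the bounds in (5). The minimum in (S1) equals $Scu(2-u)$, which gives (6).

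*Existence.* Let $K$ be the closed convex set of measurable maps $d:[0,T)\to[0,1]^J$ in $L^1(e^{-t}dt)$. Given $d\in K$, solve (1) with the feedback $u_j=\min(1,d_ji/\theta_j)$. Then solve (S1) for each group and return $(1-W_j/S)_j\in K$. A fixed point is an equilibrium.

When $T=\infty$ we need a bound on the tail of $\int i\,dt$ that is uniform in $d$. The function $Q=\sum_j\kappa_js_j$ is nonincreasing, and

$$\frac d{dt}\ln i\ge Q-1-\frac{R_0\,i}{\min_j\theta_j}.$$

Integrating gives $t\,(Q(t)-1)\le C$, where $C=\ln(1/i_0)+R_0/\min_j\theta_j$. At some time in $[t/2,t]$ we have $i\le2/t$. By (2) and (3), the exposure $x$ remaining at that time satisfies

$$x^2/3\le i+(Q-1)_+\le(2+2C)/t .$$

Now let a sequence converge in $K$. By Gronwall's inequality the prevalences converge locally uniformly, and hence in $L^1(0,T)$ by the tail bound. Gronwall's inequality applied to (S1) then gives uniform convergence of the $W_j$. So the map is continuous, by dominated convergence.

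Finally, $0\le W_j\le1$ and $|\dot W_j|\le\kappa_j$. The image is therefore relatively compact, by the Arzelà–Ascoli theorem and dominated convergence. Schauder's theorem provides a fixed point. ∎

### B. Proof of the Proposition

Write $d=d_1$, $u=u_1$ and $c=c_1=\kappa\theta/2$. Every smallness condition on $\theta$ below depends only on $m,\kappa,\varepsilon,\gamma$.

*Preliminary bounds.* Since $\kappa_2s_2\le1$, (2) and (3) show that the remaining exposure always satisfies

$$x^2\le3(i+s_1). \tag{S2}$$

In particular, $\rho\le X$ when $\theta\le m/3$.

Let $v=di/\theta$, so that $v(0)\le1$. At a time when $v=1$, we have $u=1$ and $i=\theta/d\le\theta e^\kappa$. Equations (1) and (6) then give

$$\frac{\dot v}v\le\frac cd+k_2s_2-1\le\frac{\kappa i}2-u_2\le\frac{\kappa i}2-\min\Big(1,\frac{e^{-\kappa_2}i}{H\theta}\Big).$$

This is negative for small $\theta$. So $v\le1$ throughout, and in both parts of the Proposition

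$$u=di/\theta,\qquad i\le\theta/d\le\theta e^\kappa. \tag{S3}$$

*Part (a).* By (7) and (S3), $d\le e^{-\kappa(\rho-r)/2}$. Define

$$E=\{i<H^2\theta\},\qquad y=\frac2\kappa\ln(2H^2).$$

At times in $E$ with $\rho-r\ge y$, we have $u\le\frac12$.

Suppose $|E|>2y$, and consider the first moment at which $E$ has accumulated exposure $y$. Up to that moment $\rho-r\ge y$, so by then $s_1\le e^{-\kappa y/2}=1/(2H^2)$. By (S2) and (S3), the exposure still to come is at most $5/(4H)$ for small $\theta$. In every case, therefore,

$$|E|\le2y+\frac5{4H}.$$

A member of group 2 could refrain from distancing on $E$ and isolate completely otherwise. The time spent outside $E$ is at most $1/(H^2\theta)$, because $\int i\,dt\le1$. Since $c_2=\kappa_2H\theta/2$ and $n_2\kappa_2=1$, the equilibrium loss satisfies $n_2L_2\le|E|+1/(2H)$. Together with $L_1\le1$, this gives

$$B\le\theta+m+2y+\frac7{4H},$$

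which implies (15) when $\theta\le1/(4H)$.

*Part (b), step 1: group 2 hardly distances.* Put $b=(1-\varepsilon)(1-d)\in[0,1]$. By (6) and (S3),

$$(\ln d)'=\frac\kappa2\Big(2-u-\frac bu\Big)\le\kappa(1-\sqrt b)\le\kappa(1-b)\le\kappa(\varepsilon+d).$$

Hence $w=1+\varepsilon/d$ satisfies $w'\ge-\kappa\varepsilon w$. Its final value is $1+\varepsilon$ by (5), so $w\le2e^{\kappa\varepsilon X}$ throughout. It follows that

$$d\ge1/M,\qquad i\le M\theta,\qquad u_2\le M/H=\gamma. \tag{S4}$$

For $\theta\le(1-m)/2$ we also have

$$1-k_2s_2\le u_2+(1-s_2/n_2)\le\gamma+\kappa_2X\le\eta. \tag{S5}$$

*Step 2: the epidemic is large unless the vaccine interrupts it.* By (8) and (S5), $s_1(\infty)\le\eta/\kappa<s^*<m$. So $s_1$ first reaches $s^*$ at a finite time $t^*$. Let $r^*=r(t^*)$. By (S4),

$$s_2(t^*)\le n_2e^{-(1-\gamma)r^*/n_2}\le n_2e^{-r^*/n_2}+\gamma X .$$

Substituting this in $r^*=1-s^*-s_2(t^*)-i(t^*)$ gives the first inequality in (16).

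*Step 3: the vaccine comes too late.* On $[0,t^*]$, (S5) gives

$$\frac d{dt}\ln i\ge\kappa s^*(1-u)-\eta=\eta\Big(\frac{2(1-u)}\varepsilon-1\Big).$$

Since $i/i_0\le M$, integration yields

$$\int_0^t(1-u)\le\frac{\varepsilon\,(t+t_0)}2,\qquad t_0=\frac{\ln M}\eta .$$

By (6), $\dot d\ge c\,[\varepsilon-(1-u)^2]\ge c\,[\varepsilon-(1-u)]$. Hence $d(t)\ge c\varepsilon(t-t_0)/2$, which is at least $c\varepsilon t/4$ for $t\ge2t_0$. For $t\le2t_0$ and small $\theta$, we also have $d\ge1/M\ge c\varepsilon t/4$.

Thus $d(t)\ge c\varepsilon t/4$ on all of $[0,t^*]$. With $d\le1$ and (S3), this gives

$$t^*\le\frac4{c\varepsilon},\qquad i(t)\le\frac8{\kappa\varepsilon t}\quad\text{for }0<t\le t^*.$$

Finally, $1-S(t)\le\min(1,ct)$, so

$$A\ge\langle r(t_v)\rangle\ge r^*-\int_0^{t^*}(1-S)\,i\,dt\ge r^*-\frac8{\kappa\varepsilon}\int_0^{4/(c\varepsilon)}\frac{\min(1,ct)}t\,dt=r^*-\frac8{\kappa\varepsilon}\ln\frac{4e}\varepsilon .\qquad∎$$
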